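# The Price of Determinism: Sharp Minimax Bounds for Randomized and Multi-Round Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Cold-start active learning** (CSAL) chooses which points to label before any label has been seen. Zhu et al. (2026) showed that, for Lipschitz tasks, the minimax risk of deterministic one-round selection is governed by the $b$-point quantization cost $m_P(b)$ of the features. We determine, up to universal constants, how far below this level randomized and multi-round selection can go. First, for every feature distribution of doubling dimension at most $k$, every procedure with $b$ labels has risk at least $cL^2m_P(b)/\Gamma(b,k)$. The explicit factor $\Gamma(b,k)$ grows from $k$ to $k^2$ with the budget. Second, this factor is optimal for every budget and dimension, and a one-round randomized selector attains it on the uniform sphere. Third, under the scaling law $m_P(b)\asymp b^{-2/d}$, the doubling dimension can be replaced by $d$.

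## I. Introduction

Without labels, a selector must judge a query set by the geometry of the features. Zhu et al. (2026, Theorem 2) justify the quantization cost $m_P(b)$ as the criterion. For $L$-Lipschitz tasks and squared loss they prove

$$
\tfrac12L^2m_P(b)\le \mathcal R_b^\star(P)\le 2\kappa_qL^2m_P(b).
$$

Here $\mathcal R_b^\star$ is the minimax risk of deterministic one-round procedures. The upper bound assumes a selector whose quantization cost is within a factor $\kappa_q$ of optimal.

Their lower bound uses a task that vanishes on the selected set, so the task must know that set. In practice the task is fixed before the selector draws its random seed. The bound also leaves open how much is lost by giving up further rounds of labeling.

Both extensions change the answer. On the uniform sphere $\mathbb S^{D-1}$ we have $m_P(1)=1$, yet a single random label gives risk at most $2L^2/(D-1)$. We find the best lower bound in terms of $m_P(b)$, the budget and the dimension that holds for all procedures. Our contributions are:

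1. A lower bound for all randomized multi-round procedures and all feature distributions. It holds at the same budget $b$ and needs no density or regularity assumption (Theorem 2).
2. The minimax risk on the uniform sphere, up to universal constants, for all budgets and dimensions. This shows that the lower bound is sharp in every regime (Theorem 3).
3. A lower bound in terms of quantization costs alone. Under the scaling law of Zhu et al., it extends their rate to all procedures, with optimal dependence on the intrinsic dimension (Theorem 4).

## II. Related Work

**Quantization and optimal recovery.** The deterministic problem is a classical instance of optimal recovery (Novak 1988). For integration of Lipschitz functions, Dereich, Müller-Gronbach and Ritter (2006) identify the deterministic error with a quantization number. They bound the randomized error from below by differences of consecutive quantization numbers, using disjoint bumps and the averaging method of Bakhvalov (1959). We use the same averaging method with different priors.

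**Randomization and adaptivity.** Krieg, Novak and Ullrich (2024) bound the gain from these two resources on general convex classes, mainly for linear measurements. Their factors grow polynomially with the budget, whereas ours never exceeds $k^2$. Krieg and Ullrich (2026) survey the area. Our upper bound on the sphere is an application of the sampling theorem of Dolbeault and Cohen (2022).

**Lipschitz functions in high dimension.** Naor, Rabani and Sinclair (2005) and Chang, Naor and Ren (2024) bound the observable diameter of doubling subsets of Hilbert space from below. This is the analogue of our case $b=1$. Bizeul and Klartag (2025) study learning and metric entropy of Lipschitz functions under log-concave measures, with two-sided estimates in the Gaussian case. For subexponential budgets, Theorem 3 is a spherical counterpart of those estimates. Our main result concerns arbitrary distributions, which may have atoms and many scales.

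**Borrowed techniques.** We use the swap analysis of Gupta and Tangwongsan (2008), the exponentially shifted partitions of Miller, Peng and Xu (2013), and the $L_p$-centroid bodies of Lutwak and Zhang (1997).

## III. Preliminaries

**Roadmap.** We describe the procedures, then the geometric quantities, and finally the factor $\Gamma$.

**Problem setup.** Let $P$ be a probability measure on $\mathbb S^{D-1}$, known to the learner, and let $X=\operatorname{supp}P$. A *procedure* draws a random seed and makes $b\ge1$ queries in $X$. Each query may depend on the seed and on earlier labels, and a query $x$ returns $f(x)$. The procedure then outputs a predictor $\hat f$. All these maps are jointly measurable. The risk of the procedure is

$$
\sup_{f\in\operatorname{Lip}_L(X)}\ \mathbb E\int(\hat f-f)^2\,dP .
$$

Let $\mathcal R_b^{\rm ad}(P)$ be the infimum of the risk over all procedures. Let $\mathcal R_b^{\rm ran}(P)$ be the infimum over procedures whose queries do not depend on labels. Also forbidding the seed gives $\mathcal R_b^\star(P)$.

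**Geometric resolution.** Write $d(z,S)=\min_{s\in S}|z-s|$ and $Q(S)=\int d(z,S)^2dP(z)$. With $S$ ranging over nonempty sets of at most $b$ points, put

$$
m_P(b)=\tfrac12\min_{S\subset\mathbb S^{D-1}}Q(S),\qquad q_P(b)=\min_{S\subset X}Q(S).
$$

The first quantity is the cosine quantization cost of Zhu et al. The following standard fact removes $\kappa_q$ and serves as our baseline.

**Proposition 1 (Deterministic risk, classical).** *We have $\mathcal R_b^\star(P)=L^2q_P(b)$ and $2m_P(b)\le q_P(b)\le4m_P(b)$.*

For an integer $k\ge1$, the set $X$ has *doubling dimension at most $k$* if every closed ball of $X$ is covered by $2^k$ closed balls of $X$ of half the radius. By volume comparison, $k=3D$ is always valid. For a pool of $n\ge2$ points, so is $k=\lceil\log_2n\rceil$.

**The gap factor.** Let $\ell(b,k)$ be the least $\ell\in\{1,\dots,k\}$ with $(ek/\ell)^\ell\ge b$. Set $\ell(b,k)=k$ if there is none. Define

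$$
\Gamma(b,k)=k\,\ell(b,k).
$$

| Budget | Order of $\Gamma(b,k)$ |
|---|---|
| $b\le k$ | $k$ |
| $k<b<e^k$ | $k\log b\,/\log(ek/\log b)$ |
| $b\ge e^k$ | $k^2$ |

For $k'\ge k$,

$$
\Gamma(b,k')\le(k'/k)^2\,\Gamma(b,k).\tag{1}
$$

This is immediate if $\ell(b,k)=k$, and otherwise $\ell(b,k')\le\ell(b,k)$. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. The symbol $\asymp$ hides only such constants.

## IV. Minimax Resolution for All Procedures

**Roadmap.** We state the lower bound and then show that it cannot be improved. Complete proofs are in Appendix B.

**Theorem 2 (Minimax resolution with randomization and feedback).** *If $\operatorname{supp}P$ has doubling dimension at most $k$, then for every $b\ge1$,*

$$
\frac{c\,L^2m_P(b)}{\Gamma(b,k)}\le\mathcal R_b^{\rm ad}(P)\le\mathcal R_b^{\rm ran}(P)\le\mathcal R_b^\star(P)\le4L^2m_P(b).
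$$

The proof assigns a local scale to each feature and splits the mass at each scale in two. On one part, a Gaussian kernel has many small eigenvalues. A task built from the corresponding Gaussian field cannot be learned there from $b$ labels. The other part has a small covering number, and a random partition with random signs is hard to learn on it. Balancing the two parts gives $\Gamma(b,k)$.

**Theorem 3 (The sphere is extremal).** *Let $P_D$ be uniform on $\mathbb S^{D-1}$. For all $D\ge2$ and $b\ge1$, we have $m_{P_D}(b)\asymp b^{-2/(D-1)}$ and*

$$
\mathcal R_b^{\rm ad}(P_D)\asymp\mathcal R_b^{\rm ran}(P_D)\asymp\frac{L^2\,b^{-2/(D-1)}}{\Gamma(b,D-1)} .
$$

*Consequently, with suprema over all $P$ on $\mathbb S^{D-1}$ with $m_P(b)>0$,*

$$
\sup_P\frac{\mathcal R_b^\star(P)}{\mathcal R_b^{\rm ad}(P)}\asymp\sup_P\frac{\mathcal R_b^\star(P)}{\mathcal R_b^{\rm ran}(P)}\asymp\Gamma(b,D-1).
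$$

Thus the largest gain available to multi-round procedures is already attained in a single randomized round.

## V. Intrinsic Dimension

Doubling dimension is sensitive to small high-dimensional perturbations of the features. Zhu et al. instead measure dimension by the decay of $m_P$. That information alone also suffices.

**Theorem 4 (Lower bound from the quantization costs).** *For every $P$ and all integers $b,K\ge1$,*

$$
\mathcal R_b^{\rm ad}(P)\ge c\,L^2\,\frac{m_P(2b)-C\,m_P(2^Kb)}{\Gamma(b,K)} .\tag{2}
$$

*In particular, suppose $d\ge1$, $c_1>0$ and $c_1j^{-2/d}\le m_P(j)\le c_2j^{-2/d}$ for all $j\ge b$. Then*

$$
\mathcal R_b^{\rm ad}(P)\ge\frac{c\,c_1}{\log^2(2c_2/c_1)}\cdot\frac{L^2\,b^{-2/d}}{\Gamma(b,\lceil d\rceil)} .\tag{3}
$$

Theorem 3 with $D=d+1$ shows that the joint dependence on $b$ and $d$ in (3) is optimal.

**Discussion.** Take any query set with $Q(S)\le2\kappa_qm_P(b)$ and use nearest-neighbor prediction. By Theorem 2, its risk is within a factor $C\kappa_q\Gamma(b,k)$ of that of every multi-round procedure. By Theorem 3, no deterministic selector can guarantee a factor of smaller order than $\Gamma$. These statements concern the extremal ratio and do not determine the risk of each individual $P$. The universal constants are large and have not been optimized.

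## VI. Conclusion

Quantization cost bounds the risk of every active learning procedure for Lipschitz tasks, once it is divided by $\Gamma(b,k)$. This factor is the worst-case price of deterministic selection. It is linear in the dimension for small budgets and quadratic for exponentially large ones.

---

## Appendix A. Overview and Cited Tools

By scaling we take $L=1$. The risk of a procedure is at least its average error against any random 1-Lipschitz task that is independent of the seed. We use the following published results.

- **(T1) Sudakov's inequality** (Ledoux and Talagrand 1991). Let $g$ be a standard Gaussian vector. A compact $Z\subset\mathbb R^D$ is covered by at most $\exp\big(C\epsilon^{-2}(\mathbb E\sup_{z\in Z}\langle g,z\rangle)^2\big)$ balls of radius $\epsilon$.
- **(T2) Standard Gaussian facts.** If $(\xi,W)$ is centered Gaussian, $\xi$ is nondegenerate and $F$ is Lipschitz, then $\mathbb E[F(\xi)W]=\sum_y\mathbb E[\xi_yW]\,\mathbb E[\partial_yF(\xi)]$. The expected maximum of $M$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\log M}$.
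- **(T3) Dimension reduction and extension** (Johnson and Lindenstrauss 1984; Kirszbraun 1934). For finite $Y\subset\mathbb R^D$ and $n\ge C\log(2|Y|)$, there is a 1-Lipschitz $\Psi:\mathbb R^D\to\mathbb R^n$ with $|\Psi y-\Psi y'|\ge|y-y'|/2$ on $Y$.
- **(T4) Random sampling** (Dolbeault and Cohen 2022, Theorem 1). There is a universal $C_0\ge1$ with the following property. For each $n$-dimensional $V\subset L^2(P)$, there are a random sample of at most $C_0n$ points and a reconstruction map such that $\mathbb E\|f-\hat f\|^2\le C\operatorname{dist}(f,V)^2$ for all $f\in L^2(P)$.
- **(T5) Standard facts on the sphere.** Let $\nu=D-1$. A cap of Euclidean radius $u\le2$ has measure between $(cu)^\nu$ and $(Cu)^\nu$. The spherical harmonics of degree less than $J$ span a space of dimension at most $2\binom{J-1+\nu}{\nu}$. Those of degree $J$ have Laplace eigenvalue $J(J+\nu-1)$.

## Appendix B. Proofs of Theorems and Lemmas

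### B.1 Proof of Proposition 1

The tasks $\pm d(\cdot,S)$ agree on $S$, so one of them causes error at least $Q(S)$. Nearest-neighbor prediction has error at most $Q(S)$. Hence $\mathcal R_b^\star=q_P(b)\ge2m_P(b)$.

Take a Voronoi cell of positive mass for the optimal anchors, and let $\mu$ be its anchor. Independent draws $z,z'$ from the cell satisfy $\mathbb E|z-z'|^2\le2\mathbb E|z-\mu|^2$. So some point of $X$ can replace $\mu$ at no more than twice the cost. This gives $q_P(b)\le4m_P(b)$. ∎

### B.2 Proof of Theorem 2

The definitions of $q_P$ and $\mathcal R_b^{\rm ad}$ make sense for any compactly supported $P$ on $\mathbb R^D$. In that generality we prove

$$
q_P(b)\le C\,\Gamma(b,k)\,\mathcal R_b^{\rm ad}(P).\tag{4}
$$

Together with Proposition 1, this gives the theorem. Lemmas B.1–B.3 do not use the doubling assumption.

**The local scale.** Assume $q:=q_P(b)>0$. Fix $S^*\subset X$ with $|S^*|=b$ and $Q(S^*)=q$, and fix a Borel Voronoi partition $(V_s)_{s\in S^*}$ of $X$. Put

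$$
\rho(z)=d(z,S^*),\qquad w_s=P(V_s),\qquad q_s=\int_{V_s}\rho^2dP,\qquad\sigma_s=\sqrt{q_s/w_s}.
$$

Here $w_s>0$ because $V_s$ contains a neighborhood of $s$ in $X$. Define

$$
r(z)=\min_{s\in S^*}\big(|z-s|+\sigma_s\big).
$$

Then $r$ is 1-Lipschitz, $r\ge\rho$, and $\int r^2dP\le4q$.

Let $\Delta_s=d(s,S^*\setminus\{s\})$, or $\Delta_s=5\operatorname{diam}X$ if $b=1$. The functions $\psi_s(z)=(\Delta_s/4-|z-s|)_+$ have disjoint supports. For finite $S\subset X$ define

$$
U(S)=\{z\in X:d(z,S)\ge r(z)/64\},
$$

$$
\mathcal E(S)=\int_{U(S)}r^2dP+\sum_{s:\ d(s,S)\ge\Delta_s/4}\int\psi_s^2\,dP,
$$

with $U(\varnothing)=X$.

**Lemma B.1 (Two scales suffice).** *If $S\subset X$ and $1\le|S|\le b$, then $q\le C\,\mathcal E(S)$.*

*Proof.* **Step 1: the value of one center.** Let $\lambda=\sup_{x\in X}\big(q-Q(S^*\cup\{x\})\big)$. The gain from adding $x$ to a set $A$ is $\int(d(z,A)^2-|z-x|^2)_+dP$, which can only grow when $A$ shrinks. Also, replacing any $s\in S^*$ by $x$ gives a set of cost at least $q$. Hence, for $b\ge2$,

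$$
\lambda\le Q(S^*\setminus\{s\})-q\qquad(s\in S^*).\tag{5}
$$

**Step 2: comparison with a larger set.** We claim that for $n\ge0$ and nonempty $O\subset X$ with $|O|\le b+n$,

$$
q\le82\,Q(O)+4n\lambda.\tag{6}
$$

We follow Gupta and Tangwongsan (2008). Let $\rho'=d(\cdot,O)$, let $(V'_o)$ be a Voronoi partition for $O$, and let $\pi(o)$ be a point of $S^*$ nearest to $o$. For $z\in V_o'$ we have $|z-\pi(o)|\le\rho(z)+2\rho'(z)$. Put

$$
h_o=\int_{V_o'}(\rho^2-\rho'^2)\,dP,\qquad g_s=\int_{V_s}\big((\rho+2\rho')^2-\rho^2\big)dP\ge0 .
$$

Three inequalities hold:

- Always $h_o\le\lambda$.
- If $\pi^{-1}(s)=\varnothing$, then $\lambda\le g_s$. Indeed $b\ge2$, and we apply (5) after reassigning each $V_s\cap V'_o$ to $\pi(o)$.
- If $\pi^{-1}(s)=\{o\}$, then $h_o\le g_s$. Replace $s$ by $o$, assign $V_o'$ to $o$, and assign $V_s\cap V'_{o'}$ to $\pi(o')$ for $o'\ne o$. The cost cannot decrease.

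Let $n_0,n_1,n_2$ count the centers with zero, one, and at least two preimages. Let $O_2$ be the set of preimages of the last group. Then

$$
|O_2|\le b+n-n_1=n_0+n_2+n\le n_0+|O_2|/2+n,
$$

so $|O_2|\le2n_0+2n$. Therefore

$$
q-Q(O)=\sum_oh_o\le2\sum_sg_s+2n\lambda=8\int(\rho\rho'+\rho'^2)\,dP+2n\lambda .
$$

Using $8\rho\rho'\le\rho^2/2+32\rho'^2$ gives (6).

**Step 3: the missed centers.** Write $\mathcal E=\mathcal E(S)$ and

$$
M=\{s\in S^*:\ r(s)=\sigma_s,\ d(s,S)>3\sigma_s\}.
$$

If $s$ attains the minimum defining $r(z)$, then $\sigma_s\ge r(s)\ge r(z)-|z-s|=\sigma_s$. So either $s\in M$ or $d(s,S)\le3\sigma_s$. In both cases $d(z,S\cup M)\le3r(z)$. Splitting the integral according to $U(S)$ gives

$$
Q(S\cup M)\le q/1024+9\mathcal E .
$$

Let $s\in M$ and $z\in V_s$ with $|z-s|\le2\sigma_s$. Then $d(z,S)>\sigma_s\ge r(z)/3$, so $z\in U(S)$. Also $r(z)\ge\max(|z-s|,\sigma_s-|z-s|)\ge\sigma_s/2$. By Markov's inequality these points have mass at least $3w_s/4$. Thus $\int_{V_s\cap U(S)}r^2dP\ge3q_s/16$, and

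$$
\sum_{s\in M}q_s\le6\mathcal E.\tag{7}
$$

**Step 4: repairing $S$.** Let $M_1=\{s\in M:d(s,S)<\Delta_s/4\}$ and $M_2=M\setminus M_1$. For each $s\in M_1$ choose $x_s\in S$ with $|x_s-s|<\Delta_s/4$. These points are distinct. So the nonempty set

$$
O=\big(S\setminus\{x_s:s\in M_1\}\big)\cup M
$$

has at most $b+|M_2|$ points.

Suppose the point of $S\cup M$ nearest to $z$ is some $x_s$. If $z\in V_s$, then $d(z,O)\le\rho(z)$. Otherwise $|z-s|\ge\Delta_s/2$, so $d(z,O)\le|z-s|\le2|z-x_s|$. Hence

$$
Q(O)\le4Q(S\cup M)+\sum_{s\in M}q_s\le q/256+42\mathcal E .
$$

If $s\in M_2$, then $b\ge2$. By (5) and $\Delta_s/4\le\psi_s+\rho$ on $V_s$,

$$
\lambda\le\int_{V_s}\big((\rho+\Delta_s)^2-\rho^2\big)dP\le q_s+2w_s\Delta_s^2\le65q_s+64\int\psi_s^2dP .
$$

Summing over $M_2$ and using (7) gives $|M_2|\lambda\le C\mathcal E$. Now (6) yields $q\le\frac{82}{256}q+C\mathcal E$. ∎

**The partition prior.** Put $a=2^{-9}$. Let $Y\subset X\cap\{r>0\}$ be countable, and suppose that

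$$
N(x)=\{y\in Y:|x-y|<2a\,r(y)\}
$$

is finite for every $x\in X$. Since $r$ is 1-Lipschitz, $r(x)/2\le r(y)\le2r(x)$ for $y\in N(x)$. Consequently,

$$
N(x)\cap N(z)\ne\varnothing\quad\Longrightarrow\quad|x-z|<r(z)/64.\tag{8}
$$

For $K\ge1$ define

$$
H=\{z\in X:\ |N(z)|\le e^K\text{ and }|z-y|\le a\,r(z)/2\text{ for some }y\in Y\}.
$$

**Lemma B.2 (Hardness of sparsely covered regions).** *Suppose a procedure with at most $b$ queries has risk $R$ and always queries a fixed, possibly empty, set $T$. Then*

$$
q\le CK^2R+C\int_{U(T)\setminus H}r^2dP .
$$

*Proof.* **Step 1: the task.** Take standard exponential variables $\eta_y$ and uniform signs $\zeta_y,\zeta'_s$, all independent. Set

$$
u_y(x)=a\,r(y)\Big(1+\min\Big\{1,\frac{\eta_y}{3K}\Big\}\Big)-|x-y|,\qquad
\phi_y=\Big(u_y-\sup_{y'\ne y}(u_{y'})_+\Big)_+ ,
$$

where an empty supremum is $0$. Each $\phi_y$ is 2-Lipschitz, and at most one is positive at any point. Hence

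$$
f=\frac16\Big(\sum_y\zeta_y\phi_y+\sum_s\zeta_s'\psi_s\Big)
$$

is 1-Lipschitz. Since $u_y(x)\le0$ for $y\notin N(x)$, the first sum at $x$ depends only on $(\eta_y,\zeta_y)_{y\in N(x)}$.

**Step 2: variance on $H$.** Fix $z\in H$. For $y\in N(z)$, let $\tilde u_y$ be $u_y(z)$ with the truncation at $1$ removed. Let $t_y=\max_{y'\in N(z)\setminus\{y\}}(\tilde u_{y'})_+$.

Some $y\in N(z)$ has $|z-y|\le a\,r(y)$. So almost surely exactly one $y$ satisfies $\tilde u_y>t_y$. Put $h=a\,r(z)/(6K)$. Conditioning on the other variables and using $3Kh/(a\,r(y))\le1$, the exponential law gives

$$
\Pr(\tilde u_y>t_y+h)\ge e^{-1}\Pr(\tilde u_y>t_y).
$$

Summing over $y$, some $\tilde u_y$ exceeds $t_y+h$ with probability at least $e^{-1}$. A truncation occurs in $N(z)$ with probability at most $e^Ke^{-3K}\le e^{-2}$. Therefore

$$
\mathbb E\sum_y\phi_y(z)^2\ge(e^{-1}-e^{-2})h^2=c\,r(z)^2/K^2 .
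$$

**Step 3: adaptive queries.** At each query $x$, reveal $(\eta_y,\zeta_y)_{y\in N(x)}$ and every $\zeta_s'$ with $|x-s|<\Delta_s/4$. These variables determine $f(x)$. Which variables are revealed depends only on the seed and on values revealed earlier. By induction on the queries, given the seed and all revealed values, the unrevealed variables keep their product law.

Let $S$ be the final query set. If $z\in U(S)$, then by (8) no variable indexed by $N(z)$ is revealed. The two sums in $f$ are conditionally independent. So the conditional variance of $f(z)$ is at least

$$
\frac1{36}\Big(\frac{c\,r(z)^2}{K^2}\mathbf 1_{U(S)\cap H}(z)+\sum_{s:\ d(s,S)\ge\Delta_s/4}\psi_s(z)^2\Big).
$$

Integrating gives $CK^2R\ge\mathbb E\big[\mathcal E(S)-\int_{U(S)\setminus H}r^2dP\big]$. Apply Lemma B.1 and $U(S)\subset U(T)$. ∎

**The Gaussian kernel.** Fix an integer $p\ge1$ and a real $\tau\ge1$. The constants below do not depend on them. Put

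$$
\epsilon=a/16,\qquad t=8p/\epsilon^2,\qquad\beta=16\tau^{-p}.
$$

Let $\Phi:\mathbb R^D\to\mathcal H$ be the canonical feature map with $\langle\Phi(x),\Phi(y)\rangle=e^{-t|x-y|^2/2}$. Then $\|\Phi(x)\|=1$ and $\|\Phi(x)-\Phi(y)\|\le\sqrt t\,|x-y|$.

**Lemma B.3 (Small eigenvalues or a small cover).** *Let $\mu$ be a probability measure on a closed ball $B\subset\mathbb R^D$ of radius $1$. Let $\Pi$ be the spectral projection of $\Sigma=\int\Phi\otimes\Phi\,d\mu$ for the interval $[0,\beta]$. Then $\{z\in B:\|\Pi\Phi(z)\|<1/2\}$ is covered by at most $e^{C\tau p}$ balls of radius $2\epsilon$.*

*Proof.* The kernel is translation invariant, so we may center $B$ at $0$. Put

$$
\|\theta\|_\mu=\Big(\int\langle x,\theta\rangle^{2p}d\mu(x)\Big)^{1/(2p)},\qquad\Lambda=\sqrt{e\tau t/p}.
$$

**Step 1: a separating direction suffices.** Suppose $z\in B$ and some unit vector $\theta$ satisfies $\langle z,\theta\rangle>\epsilon+\Lambda\|\theta\|_\mu$. Then $\langle z,\theta\rangle>\epsilon$ and $\|\theta\|_\mu\le1/\Lambda$. We show that $\|\Pi\Phi(z)\|\ge1/2$.

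Write $x=u\theta+x^\perp$ with $x^\perp\perp\theta$, and set

$$
\varphi(u)=\big(e^{-tu^2/2}(\sqrt t\,u)^i/\sqrt{i!}\big)_{i\ge0}\in\ell_2 .
$$

The map $\Phi(x)\mapsto\varphi(u)\otimes\Phi(x^\perp)$ preserves inner products, so it extends to an isometry $\iota:\mathcal H\to\ell_2\otimes\mathcal H$. Let $\Pi_{\ge p}$ project $\ell_2$ onto the coordinates $i\ge p$, and put $E=\iota^*(\Pi_{\ge p}\otimes I)\iota$. Then $0\preceq E\preceq I$ and

$$
\langle E\Phi(x),\Phi(x)\rangle=\Pr\big(\operatorname{Poisson}(tu^2)\ge p\big)\le\frac{(tu^2)^p}{p!}\le\Big(\frac{et}p\Big)^pu^{2p}.
$$

Let $h=E\Phi(z)$, so that $\|h\|\le1$. At $x=z$ the Poisson mean is at least $8p$. Chebyshev's inequality then gives $\langle h,\Phi(z)\rangle\ge3/4$. By Cauchy–Schwarz for the form $\langle E\cdot,\cdot\rangle$,

$$
\beta\|(I-\Pi)h\|^2\le\langle h,\Sigma h\rangle\le\int\langle E\Phi(x),\Phi(x)\rangle\,d\mu\le\Big(\frac{et}{p\Lambda^2}\Big)^p=\tau^{-p}.
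$$

Hence $\|(I-\Pi)h\|\le1/4$, and $\|\Pi\Phi(z)\|\ge\langle\Pi h,\Phi(z)\rangle\ge1/2$.

**Step 2: covering the remaining points.** Let $Z$ be the compact convex set with support function $\|\cdot\|_\mu$, the $L_{2p}$-centroid body of $\mu$. By Step 1 and convex separation, each $z\in B$ with $\|\Pi\Phi(z)\|<1/2$ lies within $\epsilon$ of $\Lambda Z$. Jensen's inequality gives $\mathbb E\|g\|_\mu\le\sqrt{2p}$. By (T1), $\Lambda Z$ is covered by $\exp(C\Lambda^2p/\epsilon^2)\le e^{C\tau p}$ balls of radius $\epsilon$. ∎

**Splitting each scale.** For $j\in\mathbb Z$ put

$$
A_j=\{z\in X:2^{j-1}<r(z)\le2^j\},\qquad\Phi_j(z)=\Phi(2^{-j}z).
$$

The piece $A_j\cap V_s$ lies in the ball of radius $2^j$ around $s$. For each piece of positive mass, let $\mu_{j,s}$ be $P$ conditioned on it. Apply Lemma B.3 to the image of $\mu_{j,s}$ under $z\mapsto2^{-j}z$, and call the projection $\Pi_{j,s}$. Define

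$$
G_{j,s}=\{z\in A_j\cap V_s:\|\Pi_{j,s}\Phi_j(z)\|\ge1/2\},\qquad G=\bigcup_{j,s}G_{j,s}.
$$

From now on we use the doubling assumption through the following packing bound. For $x\in X$ and an integer $i\ge0$,

$$
\text{a subset of }X\cap B(x,2^iu)\text{ with pairwise distances}>u\text{ has at most }2^{(i+1)k}\text{ points.}\tag{9}
$$

A *$u$-net* of a set is a maximal subset with pairwise distances greater than $u$.

**Lemma B.4 (Hardness of $G$).** *Every procedure with $b$ queries and risk $R$ satisfies*

$$
\int_Gr^2dP\le Ckp\,R+Cbk^2\tau^{-p}q .
$$

*Proof.* **Step 1: the task.** For each nonempty $A_j$, put

$$
\delta_j=\frac{2^j}{24\sqrt t},\qquad\gamma_j=\frac{\delta_j}{4\sqrt k},
$$

and let $Z_j$ be a $\delta_j$-net of $A_j$. Take independent isonormal Gaussian processes $\mathbf g_j$ on $\mathcal H$. Put $\xi_y=\mathbf g_j(\Phi_j(y))$ for $y\in Z_j$.

Let $\bar\xi_y$ be $\xi_y$ clipped to $[-4\sqrt k,4\sqrt k]$. Let $[\xi_y]$ be $\bar\xi_y$ rounded toward zero to a multiple of $1/32$. Define

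$$
f_j(x)=\max_{y\in Z_j}\big(2\delta_j+\gamma_j[\xi_y]-|x-y|\big)_+ .
$$

This function is 1-Lipschitz, with values in $[0,3\delta_j]$. Only net points with $|x-y|<3\delta_j$ contribute, and by (9) there are at most $8^k$ of them. So for fixed $x$, the value $f_j(x)$ lies in a deterministic set of size at most

$$
1+8^k(256\sqrt k+1)\le e^{Ck}.\tag{10}
$$

Since $3\delta_j\le2^j/8$, the function $f_j$ vanishes outside $\{\frac38 2^j<r<\frac98 2^j\}$. These sets are disjoint for indices of equal parity. Fix a parity, and let $f$ be the sum of the corresponding $f_j$. It equals their supremum, so it is 1-Lipschitz. Also $f=f_j$ on $A_j$ for each $j$ of that parity.

In Steps 2 and 3, fix such a $j$ and a piece $A_j\cap V_s$ of positive mass. We drop the indices from $\delta,\gamma,\Pi,\mu$.

**Step 2: correlation with a test field.** Let $W(z)=\mathbf g_j(\Pi\Phi_j(z))$, in a jointly measurable version. Then $\mathbb EW(z)^2\le1$. We claim that

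$$
\mathbb E[f(z)W(z)]\ge\gamma/16\qquad(z\in G_{j,s}).\tag{11}
$$

Let $\xi$ list the $\xi_y$ with $y\in Z_j$ and $|z-y|<3\delta$. It is nondegenerate because the Gaussian kernel is strictly positive definite. For these $y$,

$$
\mathbb E[\xi_yW(z)]\ge\|\Pi\Phi_j(z)\|^2-\|\Phi_j(y)-\Phi_j(z)\|\ge\tfrac14-\tfrac18=\tfrac18 .
$$

Let $F(\xi)$ be the expression for $f_j(z)$ with $\bar\xi_y$ in place of $[\xi_y]$. It is Lipschitz and nondecreasing in each coordinate.

The event $\max_y|\xi_y|<4\sqrt k$ has probability at least $1-2\cdot8^ke^{-8k}\ge3/4$. On it $F>0$, since some net point is within $\delta$ of $z$. Shifting all coordinates by a small $h$ then changes $F$ by $\gamma h$. So $\sum_y\partial_yF=\gamma$ almost everywhere on this event. By (T2), $\mathbb E[F(\xi)W(z)]\ge3\gamma/32$. Finally $|F(\xi)-f(z)|\le\gamma/32$, which proves (11).

**Step 3: the predictor has little correlation.** On the piece, clip $\hat f$ to $[0,3\delta]$. This cannot increase its error. Condition on the seed and on all $\mathbf g_{j'}$ with $j'\ne j$. By (10), the procedure is now a decision tree with at most $e^{Cbk}$ leaves. So $\hat f$ is one of at most $e^{Cbk}$ fixed functions $v$.

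For each of them, $\int_{G_{j,s}}vW\,d\mu$ is a centered Gaussian with variance

$$
\Big\|\Pi\int_{G_{j,s}}v\,\Phi_j\,d\mu\Big\|^2\le\beta\int_{G_{j,s}}v^2d\mu\le9\beta\delta^2\mu(G_{j,s}).
$$

The first inequality follows from Cauchy–Schwarz, because $\int\langle w,\Phi_j\rangle^2d\mu\le\beta$ for unit vectors $w$ in the range of $\Pi$. By (T2),

$$
\mathbb E\int_{G_{j,s}}\hat f\,W\,d\mu\le C\gamma\sqrt{bk^2\tau^{-p}\mu(G_{j,s})}.
$$

Integrate (11) over $G_{j,s}$, subtract this bound, and apply Cauchy–Schwarz to $(f-\hat f)W$. We obtain

$$
\mu(G_{j,s})\le C\gamma^{-2}\,\mathbb E\int(\hat f-f)^2d\mu+Cbk^2\tau^{-p}.
$$

**Step 4: summation.** Multiply by $4^jP(A_j\cap V_s)$. Use $4^j\gamma_j^{-2}=Ckp$ and $r^2\le4^j\le4r^2$ on $A_j$. Over the pieces of one parity, the expected errors add up to at most $R$. Add the two parities and use $\int r^2dP\le4q$. ∎

**Completion of the proof.** Fix a procedure with $b$ queries and risk $R$, and write $\ell=\ell(b,k)$.

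*Case $\ell=k$.* Let $Y$ be the union over $j$ of an $a2^{j-2}$-net of $A_j$. Each $N(x)$ meets at most three sets $A_j$, so (9) gives $|N(x)|\le3\cdot16^k\le e^{4k}$. With $K=4k$, the set $H$ contains every point where $r>0$. Lemma B.2 with $T=\varnothing$ gives $q\le Ck^2R$.

*Case $\ell<k$.* Now $(ek/\ell)^\ell\ge\max(b,ek)$. For a universal positive integer $\alpha$ chosen below, set

$$
\tau=\sqrt{ek/\ell},\qquad p=2(\alpha+3)\ell .
$$

Then $\tau^p\ge e^\alpha bk^2$.

For each piece of positive mass, Lemma B.3 covers $(A_j\cap V_s)\setminus G_{j,s}$ by at most $e^{C\tau p}$ balls of radius $2\epsilon2^j$. Choose one point of this set in each ball that meets it, and let $Y$ collect all chosen points. Every $z$ in the set is within $4\epsilon2^j\le a\,r(z)/2$ of $Y$. Since $b\le\tau^p\le e^{\tau p}$,

$$
|N(x)|\le3b\,e^{C\tau p}\le e^K\qquad\text{for some }K\le C\tau p .
$$

So $H$ contains $\{r>0\}\setminus G$ up to a null set. Lemmas B.2 and B.4 give

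$$
q\le C\big((\tau p)^2+kp\big)R+C_1bk^2\tau^{-p}q,
$$

with $C_1$ independent of $\alpha$. Choose $\alpha$ with $e^\alpha\ge2C_1$. The last term is then at most $q/2$, and $(\tau p)^2+kp\le Ck\ell$. This proves (4). ∎

### B.3 Proof of Theorem 3

Put $\nu=D-1$.

**Step 1: quantization and the lower bound.** By (T5), any $b$ caps of radius $cb^{-1/\nu}$ cover at most half the sphere. Also, a $Cb^{-1/\nu}$-net has at most $b$ points, because the caps of half that radius around its points are disjoint. Hence $m_{P_D}(b)\asymp b^{-2/\nu}$.

Apply Theorem 2 with $k=3D\le6\nu$, together with (1). For every $P$ on the sphere this gives $\mathcal R_b^{\rm ad}(P)\ge c\,m_P(b)/\Gamma(b,\nu)$. By Proposition 1, all remaining claims follow once we show

$$
\mathcal R_b^{\rm ran}(P_D)\le Cb^{-2/\nu}/\Gamma(b,\nu).
$$

**Step 2: a one-round procedure.** A 1-Lipschitz function has spherical gradient of norm at most $1$ almost everywhere. By (T5), its squared distance from the harmonics of degree less than $J$ is at most $1/(J(J+\nu-1))$.

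Let $J$ be the largest positive integer with $2C_0\binom{J-1+\nu}\nu\le b$, and apply (T4). If there is no such integer, set $J=1$ and predict the label of one uniform random point everywhere. That predictor has error $2\operatorname{Var}f\le2/\nu$. In both cases,

$$
\mathcal R_b^{\rm ran}(P_D)\le\frac C{J(J+\nu)},\qquad b<2C_0\binom{J+\nu}\nu .
$$

**Step 3: comparison with $\Gamma$.** If $J\ge\nu$, then $b<2C_0(2eJ/\nu)^\nu$. Hence

$$
J^2\ge c\nu^2b^{2/\nu}\ge c\,\Gamma(b,\nu)\,b^{2/\nu}.
$$

If $J<\nu$, then $b<2C_04^\nu$, so $b^{2/\nu}\le C$. It therefore suffices to prove $\ell(b,\nu)\le\alpha J$, where $\alpha$ is a universal positive integer with $e^\alpha\ge4eC_0\alpha$. This is trivial if $\alpha J>\nu$. Otherwise $x=\nu/(\alpha J)\ge1$, and

$$
b<2C_0(2e\nu/J)^J\le(4eC_0\alpha x)^J\le(ex)^{\alpha J}=\Big(\frac{e\nu}{\alpha J}\Big)^{\alpha J}.
$$

So $\ell(b,\nu)\le\alpha J$ here as well. ∎

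### B.4 Proof of Theorem 4

Put $B=2^Kb$, and let $Y_0\subset X$ attain $q_P(B)$. By Proposition 1, inequality (2) follows from

$$
q_P(2b)\le C\,\Gamma(b,K)\,\mathcal R_b^{\rm ad}(P)+Cq_P(B).\tag{12}
$$

We may assume $q_P(2b)>0$.

**Step 1: the case $\ell(b,K)=K$.** Construct $r$ as in Section B.2 for the budget $2b$, and take $Y=Y_0\cap\{r>0\}$. Call $z$ *crowded* if $|N(z)|>e^K$. Let $T$ be a maximal family of crowded points whose sets $N(\cdot)$ are pairwise disjoint. Then $|T|\le Be^{-K}\le b$. By maximality and (8), no crowded point lies in $U(T)$.

Thus each $z\in U(T)\setminus H$ is farther than $a\,r(z)/2$ from every point of $Y$. It is at distance at least $r(z)$ from every point of $Y_0\setminus Y$, since $r$ vanishes there. Hence

$$
\int_{U(T)\setminus H}r^2dP\le4a^{-2}q_P(B).
$$

Any procedure with $b$ queries can also query $T$ and ignore the answers, using at most $2b$ queries in all. Lemma B.2 gives (12).

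**Step 2: the case $\ell(b,K)<K$.** Now $b\le e^K$, so $B\le e^{2K}$. Apply (T3) to $Y_0$, with $K\le n\le CK$. Let $P'$ be the image of $P$ under $\Psi$. Its support is $\Psi(X)$.

We have $\mathcal R_b^{\rm ad}(P')\le\mathcal R_b^{\rm ad}(P)$. Indeed, given a task $f'$ for $P'$, run a procedure for $P$ on the 1-Lipschitz task $f'\circ\Psi$. Output the conditional $P$-expectation of its predictor given $\Psi$. By Jensen's inequality this does not increase the error. So (4) and (1) give

$$
q_{P'}(b)\le C\,\Gamma(b,3n)\,\mathcal R_b^{\rm ad}(P')\le C\,\Gamma(b,K)\,\mathcal R_b^{\rm ad}(P).
$$

Let $S'$ attain $q_{P'}(b)$. For each $s'\in S'$ choose $y(s')\in Y_0$ whose image is nearest to $s'$, and let $S$ be the set of these points.

Given $z$, let $y\in Y_0$ be nearest to $z$, and let $s'\in S'$ be nearest to $\Psi z$. Write $u=|z-y|$ and $u'=|\Psi z-s'|$. Then $|\Psi y-s'|\le u+u'$, so $|\Psi y-\Psi y(s')|\le2(u+u')$. By (T3), $|y-y(s')|\le4(u+u')$. Thus $d(z,S)\le5u+4u'$, and

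$$
q_P(2b)\le q_P(b)\le50\,q_P(B)+32\,q_{P'}(b).
$$

This proves (12).

**Step 3: the scaling law.** Let $C$ be the constant in (2), and let $\alpha$ be the least positive integer with $Cc_24^{-\alpha}\le c_1/8$. Then $\alpha=O(\log(2c_2/c_1))$. With $K=\alpha\lceil d\rceil$,

$$
m_P(2b)-Cm_P(2^Kb)\ge\big(c_1/4-Cc_24^{-\alpha}\big)b^{-2/d}\ge c_1b^{-2/d}/8 .
$$

By (1), $\Gamma(b,K)\le\alpha^2\Gamma(b,\lceil d\rceil)$, and (3) follows. ∎
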